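# ONE SEED SEQUENCE REPRODUCES EVERY SAMPLING PROCEDURE FOR $k$ NORMAL DESIGNS WITH KNOWN COVARIANCES, AT AN EXPECTED COST FACTOR OF ORDER $\log^2 k$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Budget allocation under common random numbers is usually restricted to nested sampling, in which the $n$th replication of every design uses the $n$th seed. We determine the cost of this restriction for $k$ jointly normal designs with a known, nonsingular covariance matrix. Every sequential procedure with budget $T\ge k$, however it chooses and reuses seeds, can be reproduced exactly in distribution by a nested procedure with expected budget at most $2(2+\ln k)^2T$. The order is sharp, and for one-stage plans the worst-case factor is $(1+o(1))\ln^2k$. For one-stage selection by generalized least squares with equal replication costs, an absolute constant factor suffices to match any probability of correct selection of at least 0.9. In contrast, elimination procedures can lose a factor nearly linear in $k$.

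## 1 INTRODUCTION

Optimal computing budget allocation (OCBA; Chen et al. 2000) asks how a limited number of simulation replications should be spent on $k$ designs so that the best one is most likely to be selected. Under independent sampling, the only decision is the number $N_i$ of replications of each design. Fu et al. (2004, 2007) kept this formulation under common random numbers by running design $i$ on seeds $1,\dots,N_i$, so that two sample means have covariance $C_{ij}/\max(N_i,N_j)$. We call such sampling *nested*.

Nesting is a restriction. Any subset of the designs could be run on each seed, and a sequential procedure could choose each seed after seeing earlier outputs. This work determines how much can be lost by choosing only the counts $N_i$. For normal output with a known, nonsingular covariance matrix, and budgets of at least $k$, we prove the following.

- **Every procedure can be made nested.** A nested procedure can reproduce the entire record of any sequential procedure, for all mean vectors at once, with $O(\ln^2k)$ times the budget in expectation (Theorem 3). This order is necessary. For one-stage plans the exact worst-case factor is $(1+o(1))\ln^2k$ (Theorems 1 and 6), and the order is the same under arbitrary replication costs (Theorem 2).
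- **One-stage selection loses only a constant.** With equal replication costs and selection by generalized least squares (GLS), a constant budget factor matches any probability of correct selection (PCS) of at least 0.9. The constant does not depend on $k$ or on the covariances (Theorem 4).
- **Returning to discarded designs is essential.** At PCS 0.9, a nested procedure that does not know the means needs only $O(\ln^3k)$ times the budget of a GLS plan tailored to them (Theorem 5). Every elimination procedure can need a factor of order $k/\ln^3k$ (Theorem 7).

Regression estimates for nested data were used in selection by Chick and Inoue (2001) and Görder and Kolonko (2019). Pearce, Poloczek, and Branke (2022) choose seeds adaptively. In multifidelity estimation, Schaden and Ullmann (2020) optimize over all subsets, and Gorodetsky, Jakeman, and Eldred (2024) observe that the optimal subsets are often nested. We know of no earlier general comparison beyond the trivial factor $k$, obtained by running every design on every seed.

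## 2 PROBLEM SETTING

Let $k\ge2$. Each seed $\omega=1,2,\dots$ determines an output vector $X(\omega)\sim N(\mu,C)$, independently across seeds. The matrix $C$ is known and positive definite. A replication reveals one entry $X_i(\omega)$ and, unless stated otherwise, costs one unit.

A *plan* is a finite list of sets $S_\omega$, the designs to be run on seed $\omega$. It uses design $i$ a total of $n_i$ times and has budget $T=\sum_i n_i$. A *procedure* chooses (design, seed) pairs one at a time, using earlier outputs and independent randomization, and then stops and makes a decision. It is *nested* if each replication of a design uses the first seed on which that design has not yet been run.

One procedure *reproduces* another if, without knowing $\mu$, it generates a record of pairs, outputs, and final decision that has the same law as the other's record for every $\mu$. Reproduction preserves PCS, expected opportunity cost, and confidence levels.

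Choose a basis $v_1,\dots,v_k$ of $\mathbb R^k$ with $v_i^\top v_j=C_{ij}$, and define $\theta$ by $v_i^\top\theta=\mu_i$. Then $X_i(\omega)=v_i^\top(\theta+Z_\omega)$ with $Z_\omega\sim N(0,I)$. Let $V_S$ be the span of $\{v_i:i\in S\}$, let $P_S$ be the orthogonal projection onto $V_S$, and put $Q_S=I-P_S$. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semidefinite order.

Suppose that the set $S$ has been run on seed $\omega$ and design $i\notin S$ is added. Given the past, the new output is equivalent to the *innovation*

$$x=u^\top(\theta+Z_\omega)\sim N(u^\top\theta,1),\qquad u=\frac{Q_Sv_i}{|Q_Sv_i|},\qquad uu^\top=P_{S\cup\{i\}}-P_S. \tag{1}$$

A plan therefore has information matrix

$$M=\sum_\omega P_{S_\omega},\qquad \operatorname{tr}M=T.$$

If every design is run, the GLS estimator is $\hat\theta\sim N(\theta,M^{-1})$, and $\hat\mu_i=v_i^\top\hat\theta$. A plan with information $M'\succeq M$ reproduces a plan with information $M$ (Hansen and Torgersen 1974; this also follows from the proof of Theorem 3).

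For a nested allocation $N$, order the designs so that $N_{(1)}\ge\dots\ge N_{(k)}$, and let $u_1,\dots,u_k$ be the Gram–Schmidt basis obtained from the $v_i$ in that order. The information matrix is

$$M(N)=\sum_jN_{(j)}u_ju_j^\top=\int_0^\infty P_{\{i:N_i>x\}}\,dx. \tag{2}$$

We use (2) for all real $N\ge0$. The map $N\mapsto M(N)$ is monotone and homogeneous, and it is additive over vectors that are sorted by a common ordering. In particular, $M(N+c\mathbf 1)=M(N)+cI$. If all $N_i>0$, then

$$M(N)^{-1}=\int_0^\infty Q_{\{i:1/N_i\le t\}}\,dt. \tag{3}$$

## 3 SOLUTION FOR ONE-STAGE PLANS

Fix a plan. Give its seeds independent unit-rate exponential clocks $\zeta_\omega$, and let

$$\tau_i=\min\{\zeta_\omega:i\in S_\omega\},\qquad U_t=\{i:\tau_i\le t\},$$

with $\tau_i=\infty$ if $n_i=0$. The nested allocation will be roughly proportional to $1/\tau_i$. For $h>0$, define

$$W_U=M^{1/2}Q_UM^{1/2},\qquad Y=\int_0^hW_{U_t}\,dt.$$

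By (3), $Y$ compares the covariance under that allocation with the covariance under the plan. The following estimate is the main tool of the paper.

**Lemma 1** *For every plan and every $h>0$, $\;\mathrm E\operatorname{tr}e^{Y}\le k+h\operatorname{tr}M$.*

*Proof.* Regard $\zeta_\omega$ as the first point of a Poisson process. Then $U_t$ is a Markov chain that, for each $\omega$, moves from $U$ to $U\cup S_\omega$ at rate 1.

The matrix $Q_UP_SQ_U$ is positive semidefinite, has norm at most 1, and has its range in $V_{U\cup S}\cap V_U^\perp$. Hence $Q_UP_SQ_U\preceq Q_U-Q_{U\cup S}$. Summing over seeds and multiplying by $M^{1/2}$ on both sides gives

$$\sum_\omega\left(W_{U\cup S_\omega}-W_U\right)\preceq-W_U^2. \tag{4}$$

We use Theorem 6 of Lieb (1973): for a fixed symmetric $H$, the map $K\mapsto\operatorname{tr}\exp(H+\log K)$ is concave on positive definite matrices. Put

$$Y_t=\int_0^tW_{U_s}\,ds,\qquad K_t=I+(h-t)W_{U_t},\qquad f_t=\operatorname{tr}\exp(Y_t+\log K_t).$$

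At a given state, write $W=W_{U_t}$, $K=K_t$, and $G=\exp(Y_t+\log K)$. The derivative of the logarithm at $K$ is

$$\mathcal D[H]=\int_0^\infty(K+xI)^{-1}H(K+xI)^{-1}dx.$$

It preserves the order $\preceq$, and it equals $K^{-1}H$ when $H$ commutes with $K$.

Between jumps, $f_t$ changes at rate $\operatorname{tr}G(W-\mathcal D[W])$. By concavity, the jump associated with $\omega$ changes $f_t$ by at most $(h-t)\operatorname{tr}G\,\mathcal D[W_{U_t\cup S_\omega}-W]$. By (4), the total drift is at most

$$\operatorname{tr}G\left(W-\mathcal D[W+(h-t)W^2]\right)=\operatorname{tr}G\left(W-\mathcal D[KW]\right)=0.$$

All quantities are bounded, so Dynkin's formula gives $\mathrm Ef_h\le f_0$. Finally, $f_h=\operatorname{tr}e^Y$ and $f_0=\operatorname{tr}(I+hM)$. ∎

Inequality (4) is a counterpart of the expected-residual identity for randomly pivoted Cholesky (Chen et al. 2025), an algorithm for which Epperly (2026) gives spectral-norm bounds. The use of Lieb's theorem to build a supermartingale follows Tropp (2011).

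**Lemma 2** *Let $a>0$ satisfy $a\ge\|M\|$, and put $w_i=1/(1/a+\min(\tau_i,h))$. Then*

$$M\preceq(1+\|Y\|)\,M(w),\qquad \mathrm Ew_i\le n_i\ln(1+ah)+1/h.$$

*Proof.* By (3), $M(w)^{-1}=I/a+\int_0^hQ_{U_t}dt$. Therefore

$$\|M(w)^{-1/2}MM(w)^{-1/2}\|=\|M^{1/2}M(w)^{-1}M^{1/2}\|=\|M/a+Y\|\le1+\|Y\|.$$

The density of $\tau_i$ is at most $n_i$, so $\mathrm Ew_i\le n_i\int_0^hdt/(1/a+t)+1/h$. ∎

Note that $\|Y\|$ is nondecreasing in every clock, whereas $w_i$ is nonincreasing. A bounded nondecreasing function and a bounded nonincreasing function of independent variables have nonpositive covariance (Esary, Proschan, and Walkup 1967). Thus, for any bounded $A$ that is nondecreasing in the clocks,

$$\mathrm E[Aw_i]\le\mathrm EA\cdot\mathrm Ew_i. \tag{5}$$

**Theorem 1** *For every plan with budget $T\ge k$, there is an integer nested allocation $N$ with $M(N)\succeq M$ and $\sum_iN_i\le(2+\ln k)^2T$.*

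*Proof.* Take $a=T$, $h=k/T$, $A=1+\|Y\|$, and $N_i=\lceil Aw_i\rceil$. Lemma 2 gives $M(N)\succeq M$ for every value of the clocks, and

$$\mathrm E\sum_iw_i\le(1+\ln(k+1))\,T. \tag{6}$$

Lemma 1 and Jensen's inequality give $\mathrm EA\le1+\ln(2k)$. By (5),

$$\mathrm E\sum_iN_i\le(1+\ln(2k))(1+\ln(k+1))\,T+k\le(2+\ln k)^2T.$$

Some value of the clocks does at least as well as the average. ∎

### 3.1 Unequal Replication Costs

**Theorem 2** *For every plan with all $n_i\ge1$, there is a random integer allocation $N$ such that $M(N)\succeq M$ always and*

$$\mathrm EN_i\le16(2+\ln k)^2n_i\quad\text{for every }i.$$

*Hence, for any positive replication costs, some nested allocation reproduces the plan at no more than $16(2+\ln k)^2$ times its cost.*

*Proof.* For $b=0,1,\dots$, let $J_b=\{i:n_i\ge k^b\}$. Put a nonempty seed in class $b$ if $b$ is the largest index with $S_\omega\subseteq J_b$. The class is determined by the least-used design in $S_\omega$, so at most $k$ classes are nonempty. Each seed in class $b$ contains a design with $n_i<k^{b+1}$, so the class has at most $k^{b+2}$ seeds. Its information matrix $M_b$ thus satisfies $\|M_b\|\le k^{b+2}$ and $\operatorname{tr}M_b\le k^{b+3}$.

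Apply Lemmas 1 and 2 to each nonempty class, within $V_{J_b}$, with $a=k^{b+2}$ and $h=k^{-b}$. Call the results $Y_b$ and $w^b$. Set $w^b=0$ outside $J_b$, and raise $w^b$ to its upper bound $k^{b+2}$ on $J_{b+2}$. With $A=1+\max_b\|Y_b\|$, we have

$$M_b\preceq A\,M(w^b),\qquad \mathrm EA\le1+\ln(2k^4).$$

The vectors $w^b$ with $b$ even are sorted by a common ordering: list the shells $J_b\setminus J_{b+2}$ by decreasing $b$, and sort each shell by its own $w^b$. The same holds for odd $b$. Additivity and monotonicity in (2) give $M\preceq2A\,M(w)$, where $w=\sum_bw^b$.

Suppose that $k^\beta\le n_i<k^{\beta+1}$. The classes $b\le\beta-2$ contribute at most $2n_i$ to $w_i$. The classes $\beta-1$ and $\beta$ together contribute at most $n_i\ln(1+k^2)+2n_i$ in expectation, and higher classes contribute nothing. For $N_i=\lceil2Aw_i\rceil$, inequality (5) gives

$$\mathrm EN_i\le2(1+\ln(2k^4))(4+\ln(1+k^2))\,n_i+1\le16(2+\ln k)^2n_i.\qquad∎$$

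## 4 MORE THAN ONE STAGE

The plan followed by a sequential procedure is not known in advance. We build its nested counterpart as the requests arrive. Information that has been paid for but not yet handed over is held in a reserve, consisting of a matrix $B$ and a vector $\xi\sim N(B\theta,B)$. We write $B^+$ for the pseudoinverse.

**Nested Reproduction Algorithm**

- **Inputs:** $C$ and a procedure $\pi$ that makes at most $T$ requests.
- **Step 1.** Give each seed of $\pi$ an exponential clock. Set $q=\lceil T/k\rceil$, $B=0$, and $\xi=0$.
- **Step 2.** Compute $Y$ and $w$ for the plan formed by the requests answered so far, using $a=T$ and $h=k/T$. Let $A$ be 1 plus the largest $\|Y\|$ computed so far. Extend the nested sample to $N_i=\lceil Aw_i\rceil+q$. For each new innovation $(u,x)$, add $uu^\top$ to $B$ and $xu$ to $\xi$.
- **Step 3.** Answer the next $q$ requests of $\pi$. If a request has direction $u$ in (1), draw an independent $g\sim N(0,1)$ and report the output whose innovation is
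$$x=u^\top B^+\xi+\sqrt{1-u^\top B^+u}\;g. \tag{7}$$
Subtract $uu^\top$ from $B$ and $xu$ from $\xi$. If $\pi$ has not stopped after these requests, go to Step 2.
- **Return** the record of $\pi$.

**Theorem 3** *Let $\pi$ be any procedure that uses at most $T$ replications, where $T\ge k$. The algorithm is a nested procedure that reproduces $\pi$. For every $\mu$, its expected budget is at most $2(2+\ln k)^2T$, even conditionally on the record that it returns.*

*Proof.* We first check that the steps are well defined. The times $\tau_i$ can only decrease as requests are answered, so the counts $N_i$ never decrease. At all times $B=M(N)-M$, where $M$ is the information in the answered requests. Lemma 2 gives $B\succeq qI$ after Step 2. Hence $B\succeq uu^\top$ at each of the next $q$ requests, which implies $BB^+u=u$ and $u^\top B^+u\le1$.

Next we check the law of the answers. Let $\mathcal G$ be generated by the clocks, the internal randomization of $\pi$, and the answers given so far. Both $N$ and $B$ are $\mathcal G$-measurable. We claim that $\xi\sim N(B\theta,B)$ given $\mathcal G$.

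This holds initially. Step 2 preserves it by (1), because the directions sampled there are $\mathcal G$-measurable. In Step 3, the pair $(\xi,x)$ is jointly normal given $\mathcal G$, with

$$\mathrm Ex=u^\top\theta,\qquad\operatorname{Var}x=1,\qquad\operatorname{Cov}(\xi,x)=u.$$

Thus $x$ has exactly the law (1). Moreover, $\xi-xu$ is independent of $x$ and has law $N((B-uu^\top)\theta,\,B-uu^\top)$. The claim therefore still holds after $x$ is added to $\mathcal G$.

It follows that, for every value of the clocks, the record has the law of a true run of $\pi$. In particular, *the record is independent of the clocks*.

Now condition on the record. Step 2 is executed at most $k$ times, on plans that are now fixed, and the clocks are still independent exponentials. By Lemma 1, the final $A$ satisfies $\mathrm Ee^{A-1}\le2k^2$, and it is nondecreasing in the clocks. The final budget is at most $A\sum_iw_i+k+kq\le A\sum_iw_i+3T$. By (5) and (6), its conditional expectation is at most

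$$\left[(1+\ln(2k^2))(1+\ln(k+1))+3\right]T\le2(2+\ln k)^2T.\qquad∎$$

**Remark.** Fixed-precision procedures, whose budget $T$ is random, are covered by doubling. Run the algorithm with horizons $k,2k,4k,\dots$, keeping the reserve and never lowering a count. The horizons used sum to at most $4\max(T,k)$, so the expected budget is at most $8(2+\ln k)^2\,\mathrm E\max(T,k)$.

## 5 SELECTING THE BEST DESIGN

In this section, plans run every design and select the largest GLS estimate $\hat\mu_i$. We assume a unique best design, label it 1, and put

$$\Delta_i=\mu_1-\mu_i,\qquad |y|_M=\sqrt{y^\top M^{-1}y},\qquad d_i=\frac{\Delta_i}{|v_1-v_i|_M}\quad(i>1).$$

Fu et al. (2004) maximize $\min_id_i$, with sample means in place of GLS estimates.

### 5.1 A Constant Factor for One Stage

Call a vector *$s$-sparse* if it is a linear combination of at most $s$ of the $v_i$. We will see that PCS can be controlled through 3-sparse vectors alone, and this removes both logarithms.

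The next lemma is a weighted form of the maximal-volume subset bound of Neumayer and Ullrich (2026). We include a proof.

**Lemma 3** *For every subspace $\mathcal E$ of dimension $m$, there is a set $U$ of at most $3sm$ designs such that $|Q_Uy|\le\frac32\operatorname{dist}(y,\mathcal E)$ for all $s$-sparse $y$.*

*Proof.* Let $\Pi$ be the projection onto $\mathcal E$, and put $R=\frac32(I-\Pi)+\epsilon\Pi$ with $\epsilon>0$. Consider all lists $y_1,\dots,y_n$, $0\le n\le k$, of $s$-sparse vectors with $|Ry_j|=1$. By compactness, one of them spans a parallelepiped of largest $n$-dimensional volume, where the empty list has volume 1. This list is linearly independent. Let $F$ be its span and $\Pi_F$ the projection onto $F$.

Appending a vector cannot increase the volume, so $\operatorname{dist}(y,F)\le|Ry|$ for every $s$-sparse $y$. Deleting a vector cannot increase it either, so each $y_j$ is at distance at least 1 from the span of the others. Equivalently, the dual basis of $F$ satisfies $|y_j^*|\le1$. Hence

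$$\tfrac32(n-m)\le\operatorname{tr}(\Pi_FR)=\sum_j(y_j^*)^\top Ry_j\le n,$$

so $n\le3m$. Let $U$ consist of the designs that appear in the $y_j$. Then $|U|\le3sm$ and $|Q_Uy|\le|Ry|$. Let $\epsilon\to0$ along a sequence on which $U$ is constant. ∎

**Lemma 4** *For every positive definite matrix $M$, there is an allocation of positive integers with $\sum_iN_i\le k+27s\operatorname{tr}M$ and $|y|_{M(N)}\le|y|_M$ for all $s$-sparse $y$.*

*Proof.* Let $\lambda_j$ be the eigenvalues of $M$, and let $\eta_j$ be the coordinates of $y$ in an orthonormal eigenbasis. For $\ell\ge1$, let $\mathcal E_\ell$ be spanned by the eigenvectors with $9\lambda_j/2>2^\ell$, and take $U_\ell$ from Lemma 3. Let $N_i$ be the largest $2^\ell$ with $i\in U_\ell$, or 1 if there is none. Then

$$\sum_iN_i\le k+3s\sum_j\ \sum_{\ell\ge1:\,2^\ell<9\lambda_j/2}2^\ell\le k+27s\operatorname{tr}M.$$

By (3), $M(N)^{-1}\preceq\sum_{\ell\ge1}2^{-\ell}Q_{U_\ell}$. Therefore

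$$|y|_{M(N)}^2\le\frac94\sum_j\eta_j^2\sum_{\ell\ge1:\,2^\ell\ge9\lambda_j/2}2^{-\ell}\le\sum_j\frac{\eta_j^2}{\lambda_j}.\qquad∎$$

**Theorem 4** *Consider a plan that runs every design and has budget $T$. There are nested allocations, not depending on $\mu$, with the following properties under GLS selection, for every $\mu$ with a unique best design.*

*(a) With budget at most $55T$, every $d_i$ is at least as large as under the plan.*

*(b) With budget at most $163T$, the error probability is at most twice that of the plan.*

*(c) With budget at most $489T$, the PCS is at least that of the plan, provided the latter is at least 0.9.*

*Proof.* Since $k\le T$, part (a) is Lemma 4 with $s=2$.

For (b), apply Lemma 4 to $2M$ with $s=3$, and call the result $N$. For $i>1$, put $y_i=(v_i-v_1)/|v_i-v_1|_M$. Let $G_i$ and $G_i'$ denote $y_i^\top(\hat\theta-\theta)$ under the plan and under $N$, respectively. With $d_i$ computed from the plan, the two error events are $\{G_i\ge d_i\text{ for some }i\}$ and $\{G_i'\ge d_i\text{ for some }i\}$.

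The vectors $y_i$ and $y_i-y_j$ are 3-sparse. Hence $G_i'$ has standard deviation $\sigma_i\le1/\sqrt2$, and $\operatorname{Var}(G_i'-G_j')\le\frac12\operatorname{Var}(G_i-G_j)$. For an independent $g\sim N(0,1)$, set

$$G_i''=G_i'+\sqrt{1-\sigma_i^2}\,g.$$

The function $\sqrt{1-\sigma^2}$ is 1-Lipschitz on $[0,1/\sqrt2]$, and $(\sigma_i-\sigma_j)^2\le\operatorname{Var}(G_i'-G_j')$. Thus $\operatorname{Var}(G_i''-G_j'')\le\operatorname{Var}(G_i-G_j)$. Both $G''$ and $G$ have unit variances, so every correlation of $G''$ is at least the corresponding correlation of $G$.

For centered normal vectors with equal variances, raising correlations raises the probability that all coordinates stay below given thresholds (Slepian 1962). Restricting to $g\ge0$ in the second step, we obtain

$$\Pr(\exists i:G_i\ge d_i)\ge\Pr(\exists i:G_i''\ge d_i)\ge\tfrac12\Pr(\exists i:G_i'\ge d_i).$$

For (c), use $3N$. Let $\delta\le0.1$ be the plan's error probability, and define $z$ by $1-\Phi(z)=2\delta$, where $\Phi$ is the standard normal distribution function. Then $z>0.84$. Correct selection under $N$ means that a standard normal vector lies in an open convex polyhedron $\mathcal K$, which has measure at least $\Phi(z)$ by (b). Under $3N$ the set is $\sqrt3\,\mathcal K$.

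Each half-space defining $\mathcal K$ has measure at least $\Phi(z)$, so $\mathcal K$ contains the open ball of radius $z$ about the origin. By convexity, $\sqrt3\,\mathcal K$ contains the $(\sqrt3-1)z$-neighborhood of $\mathcal K$. The $r$-neighborhood of a set of measure at least $\Phi(z)$ has measure at least $\Phi(z+r)$ (Borell 1975). Since $e^{x^2/2}(1-\Phi(x))$ is decreasing, the error probability under $3N$ is at most

$$1-\Phi(\sqrt3z)\le2\delta e^{-z^2}\le\delta.\qquad∎$$

### 5.2 Allocation Without Knowledge of the Means

The best plan depends on $\mu$. Let $T^*(\mu)$ be the smallest budget of a plan, chosen with knowledge of $\mu$, whose GLS selection has PCS at least 0.9.

**Theorem 5** *There is an absolute constant $c$ such that, for every $C$ and $T\ge k$, some nested procedure never exceeds the budget $cT\ln^3k$ and has PCS at least 0.9 at every $\mu$ with $T^*(\mu)\le T$.*

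The procedure reoptimizes its allocation over a shrinking candidate set, as in Fiez et al. (2019) and Katz-Samuels et al. (2020). It uses the proportionally fair objective of Kelly (1997). A design that is no longer a candidate may still be sampled.

*Proof.* Use at most $R=\lceil\log_2k\rceil$ rounds, starting with all designs as candidates, and put $\kappa=392\ln(10k^3)$. A round with candidate set $\mathcal A$ of size $n\ge2$ proceeds as follows.

1. Choose $M$ to minimize $\prod_{\{i,j\}\subseteq\mathcal A}|v_i-v_j|_M^2$ subject to $M\succeq I$ and $\operatorname{tr}M\le2T$. Put $D_{ij}=|v_i-v_j|_M$.
2. Apply Lemma 4 to $\kappa M$ with $s=2$, and compute GLS estimates from the resulting allocation $N$ on seeds reserved for this round.
3. Let $\mathcal B$ consist of the $i\in\mathcal A$ with $\hat\mu_j-\hat\mu_i\le D_{ij}/14$ for all $j\in\mathcal A$.
4. Keep as candidates those $l\in\mathcal B$ for which
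$$\psi(l):=\sum_{\{i,j\}\subseteq\mathcal B}\frac{D_{ij}^2}{(D_{li}+D_{lj})^2}\le\frac1{49}\binom n2.$$

At the end, return a remaining candidate, or any design if none remains.

Round $r$ reserves the seeds congruent to $r$ modulo $R$. It obtains its data by extending the nested sample of design $i$ to at least $RN_i$ replications. The total budget is therefore at most $R^2(k+108\kappa T)=O(T\ln^3k)$.

The rounds use independent data. By a union bound over at most $k^3/2$ comparisons, with probability at least 0.9 every estimated difference in every round is accurate to within $D_{ij}/14$. Assume this event.

Let $M^*$ be the information matrix of a plan with budget at most $T$ and PCS at least 0.9. All its $d_i$ exceed 1, so $|v_i-v_j|_{M^*+I}\le\Delta_i+\Delta_j$. The matrix $M^*+I$ is feasible in item 1, and

$$|y|_M^{-2}=\min\{x^\top Mx:x^\top y=1\}$$

is concave in $M$. Moving from the optimal $M$ toward $M^*+I$ cannot increase $\sum\ln|v_i-v_j|_M^{-2}$. Differentiating along this segment gives

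$$\sum_{\{i,j\}\subseteq\mathcal A}\frac{D_{ij}^2}{(\Delta_i+\Delta_j)^2}\le\sum_{\{i,j\}\subseteq\mathcal A}\frac{D_{ij}^2}{|v_i-v_j|^2_{M^*+I}}\le\binom n2. \tag{8}$$

If $1\in\mathcal A$, then $1\in\mathcal B$, and $\Delta_i\le D_{1i}/7$ for every $i\in\mathcal B$. By (8), design 1 passes item 4.

Suppose that $n'$ candidates are kept. Each pair of them contributes 1 to the score $\psi$ of each of its members. Each triple contributes at least $1/4$ to the score of the member opposite its longest side, measured by $D$. Summing the scores,

$$\frac{n'}{49}\binom n2\ge n'(n'-1)+\frac14\binom{n'}3\ge\frac{n'}{12}\binom{n'}2.$$

The number of candidate pairs thus falls by a factor of at least 4 per round. After $R$ rounds only design 1 remains. ∎

## 6 EXAMPLES

### 6.1 Equal Correlation Example

The factor $\ln^2k$ is needed already to reproduce independent sampling of equally correlated designs.

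**Theorem 6** *Let all variances be 1 and all correlations be $\rho\in(0,1)$, and let $T$ be a multiple of $k$. Consider the plan that runs each design on $T/k$ seeds of its own. If a nested procedure, possibly sequential and randomized, reproduces this plan with expected budget at most $T'$ for all $\mu$, then*

$$T'\ge(1-\rho)\ln^2(1+k\rho)\,T.$$

*For $\rho=1/\ln k$ and $k\to\infty$, this is $(1-o(1))\,T\ln^2k$.*

*Proof.* Let $y=\frac1k\sum_iv_i$. The average of the plan's outputs estimates $y^\top\theta$ with mean squared error $1/T$, so the nested procedure also has such an estimator.

Each $v_i^\top y$ equals $c=\rho+(1-\rho)/k\ge\rho$. The projection of $y$ onto the span of any $j$ designs has squared length $c^2j/(1+(j-1)\rho)$. For the Gram–Schmidt basis of any ordering, therefore,

$$(u_j^\top y)^2=\frac{c^2(1-\rho)}{(1+(j-1)\rho)(1+(j-2)\rho)}.$$

It follows that

$$L:=\sum_j|u_j^\top y|\ge\sum_{j=1}^k\frac{\rho\sqrt{1-\rho}}{1+(j-1)\rho}\ge\sqrt{1-\rho}\,\ln(1+k\rho).$$

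By (2) and the Cauchy–Schwarz inequality, every positive allocation satisfies

$$|y|^2_{M(N)}\ge L^2\Big/\sum_iN_i. \tag{9}$$

Give $\theta$ the prior $N(0,I/\epsilon)$. By (1), whatever the sampling and stopping rules, the posterior covariance at termination is $(M(N)+\epsilon I)^{-1}=M(N+\epsilon\mathbf 1)^{-1}$. No estimator has Bayes risk below the expected posterior variance. By (9) and Jensen's inequality, $1/T\ge L^2/(T'+k\epsilon)$. Let $\epsilon\to0$. ∎

### 6.2 Unequal Costs Example

With unequal costs, even one pairwise comparison can require the factor $\ln^2k$. Add to the previous example two designs with vectors $y+\epsilon f$ and $\epsilon f'$, where $f$ and $f'$ are new orthonormal directions. The first, called design 0, costs $k$ per replication. All other designs cost 1.

Supplement the previous plan by running all designs on $\lceil\epsilon T\rceil$ further seeds. It then estimates the difference between the two new designs with variance at most $(1+2\epsilon)/T$, at cost $T+(2k+1)\lceil\epsilon T\rceil$.

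Now take a nested allocation of cost $T'$, and put $N_i'=\max(N_i,N_0)$ for the original designs, so that $\sum_iN_i'\le T'$. The vectors run on seed $\omega$ lie in $V_{\{i:N_i'\ge\omega\}}\oplus\operatorname{span}(f,f')$. By (9), the same difference has variance at least $L^2/T'$. Taking $\epsilon$ small and $T$ large shows that Theorem 4(a) has no constant-factor analogue for arbitrary costs.

### 6.3 Selection by Sample Means

Theorem 4(a) also fails if GLS estimates are replaced by sample means. Let $k\ge3$, with unit variances, common correlation $1-1/k$, $\Delta_2^2=1/k$, and $\Delta_i=1$ for $i\ge3$. Take $N_1=N_2=T/3$ and $N_i=T/(3k)$ otherwise. Paired differences, and hence GLS, give $d_i^2\ge T/6$ for all $i$.

For any nested allocation, the difference of the sample means of designs 1 and $i$ has variance

$$\left|\frac1{N_1}-\frac1{N_i}\right|+\frac{2}{k\max(N_1,N_i)}\ \ge\ \frac{2}{kN_1}.$$

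Some $i\ge3$ has $N_i\le T/(k-2)$. If $N_1\le2N_i$, then $d_2^2\le N_i$; otherwise $d_i^2\le2N_i$. Sample means therefore lose a factor of at least $(k-2)/12$ in $\min_id_i^2$, however the budget is allocated.

### 6.4 Elimination Procedures

An *elimination procedure* runs sets $S_1\supseteq S_2\supseteq\cdots$ on seeds $1,2,\dots$, choosing each set from the outputs on earlier seeds. It may use any estimator and may select any design. Examples are the procedure of Kim and Nelson (2001) and Algorithm 1 of Saad, Blanchard, and Verzelen (2023). Such a procedure is nested, but it cannot resume sampling a design.

**Theorem 7** *Let $k=p^22^p$ with $p\ge4$. There are a covariance matrix $C$ and a budget $T=O(k\ln^3k)$ with the following property. Every elimination procedure that has PCS at least 0.9 whenever $T^*(\mu)\le T$ has expected budget at least $k^2/15$ at some such $\mu$.*

The procedure of Theorem 5 meets the same requirement with budget $O(k\ln^6k)$.

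*Proof.* Index the designs by $(x,j)$ with $x\in\{0,1\}^p$ and $1\le j\le p^2$. On each seed, let

$$X_{x,j}=\Lambda\,x^\top F+G_{x,j},$$

where $F\sim N(\phi,I_p)$ and the $G_{x,j}\sim N(\gamma_{x,j},1)$ are independent, and $\Lambda$ is a large constant. Put $\beta=1/(4\sqrt k)$. In configuration $(x,j)$, let $\phi=\beta(2x-\mathbf 1)/\sqrt p$ and $\gamma_{x,j}=\beta$, with all other $\gamma$ equal to zero. The best design is then $(x,j)$.

We first bound $T^*$ in this configuration. Let $m=\lceil64k\ln(10k)\rceil$, and let $e_l$ be the unit vectors of $\mathbb R^p$. Use three groups of seeds:

- $m$ seeds for the $p^2$ designs $(x,\cdot)$;
- $mp$ seeds for the designs $(0,1),(e_1,1),\dots,(e_p,1)$;
- one seed for all designs.

The budget is $T=mp^2+mp(p+1)+k=O(k\ln^3k)$. For a competitor $(x,j')$, paired differences give $d_i^2\ge m\beta^2/2$.

For a competitor $(x',j')$ with $x'$ at Hamming distance $H\ge1$ from $x$, the gap is at least $\Lambda\beta H/\sqrt p$. Put $\Xi=\sum_l(x_l-x_l')(X_{e_l,1}-X_{0,1})$. Estimate the gap by the average of $\Xi$ over the second group, plus the value of $X_{x,j}-X_{x',j'}-\Xi$ on the last seed. This estimator is unbiased, and its variance is $\Lambda^2H/(mp)$ plus a term that does not depend on $\Lambda$. For large $\Lambda$, again $d_i^2\ge m\beta^2/2$.

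The error probability of GLS selection is thus at most $ke^{-m\beta^2/4}\le0.1$. Hence $T^*\le T$ in all $k$ configurations.

Now suppose that an elimination procedure has PCS at least 0.9 and expected budget at most $T'$ in each configuration. Halt it before any seed that would take its budget above $4T'$. By Markov's inequality, its PCS remains at least 0.65.

Let $E_{x,j}$ be the event that design $(x,j)$ is run on seed $k+1$. This event is determined by the first $k$ seeds and the internal randomization, and at most $4T'/k$ of these events occur. Write $\Pr_{x,j}$ for the law in configuration $(x,j)$, $\Pr_x$ for the law with the same $\phi$ and $\gamma=0$, and $\Pr_0$ for the law with $\phi=0$ and $\gamma=0$.

Shifting a standard normal vector by length $r$ changes probabilities by at most $r/2$. Applying this to the variables $F$ and $G$ on the first $k$ seeds gives

$$\Pr\nolimits_{x,j}(E_{x,j})\le\Pr\nolimits_0(E_{x,j})+\sqrt2/8.$$

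The event that $(x,j)$ is selected while $E_{x,j}$ fails does not depend on $G_{x,j}$ after seed $k$. Therefore

$$\Pr\nolimits_{x,j}\big(\text{select }(x,j),\ E_{x,j}^c\big)\le\Pr\nolimits_x\big(\text{select }(x,j)\big)+1/8.$$

Adding these bounds and averaging over the $k$ configurations,

$$0.65\le\frac{4T'}{k^2}+\frac{\sqrt2+1}8+\frac1{p^2}.$$

Since $p\ge4$, this gives $T'\ge k^2/15$. ∎

## 7 EXTENSIONS

The variance comparisons in Theorems 1, 2, and 4(a) use only second moments, so they hold for best linear unbiased estimators under non-normal output. They also tolerate a pilot estimate $\hat C$, obtained from separate seeds, with $C/\gamma\preceq\hat C\preceq\gamma C$. The variance of any linear estimator changes by a factor of at most $\gamma$ between the two matrices, so the comparisons lose a factor of at most $\gamma^2$. Exact reproduction, in contrast, has been proved only for normal output with known $C$.

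Three points remain open. The leading constant for sequential reproduction lies between 1 and 2. The budget in Theorem 3 is bounded only in expectation, whereas those in Theorems 1, 4, and 5 are deterministic. Finally, the constants in Section 5 are large and have not been optimized.
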